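# Block Model Estimation from Aggregated Relational Data: Optimal Rates for Every Number of Questions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an aggregated relational data survey, each member of a network reports how many contacts they have in each of $L$ groups. Davison and Ward showed that the mean signal determines the connectivity matrix of a $K$-community stochastic block model only if $L\ge K$. We determine what the responses themselves allow, for fixed $K$ and $L$, communities of linear size, and edge density $\rho$ between order $1/n$ and a small constant. With the labels given and the groups chosen optimally, the minimax error for the normalized connectivity matrix has order $(n^2\rho)^{-1/2}$ if $L\ge K$, and $n^{-1/2}$ if $\log_2(K+1)\le L<K$. For smaller $L$ it has order $\min\{1,(n\rho^J)^{-1/2}\}$ near a generic matrix, for an explicit integer $J\ge2$. In particular, at average degree $O(\sqrt n)$, consistent estimation takes exactly $\lceil\log_2(K+1)\rceil$ questions. We also show that the degree question and one "friends-of-friends" question suffice for every fixed $K\ge4$, if the communities have separated expected degrees and the average degree is $n^{o(1)}$.

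## 1 Introduction

Many network surveys cannot ask people to list their contacts. They collect *aggregated relational data* (ARD) instead: for each of $L$ groups, a respondent states how many of their contacts lie in that group. If $A$ is the adjacency matrix and the rows of $O\in\{0,1\}^{L\times n}$ indicate the groups, the survey returns
$$R=OA .$$

Davison and Ward [5, Theorem 4.9] asked which designs preserve the connectivity matrix of a stochastic block model with $K$ communities. They showed that the mean signal determines it exactly when the $L\times K$ table of group compositions has rank $K$, which forces $L\ge K$. They also noted that the law of $R$ contains more than its mean [5, Remark 4.7]. Indeed, the covariances between degrees determine the edge probabilities when these are below $1/2$, so at the level of the law one question is enough.

A survey provides a single draw of $R$, and we ask what can be learned from it. Throughout, $K$ and $L$ are fixed, the communities have linear size, and the edge density $\rho$ lies between order $1/n$ and a small constant. Unless stated otherwise, the design and the estimator may use the labels. We make three contributions.

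1. We find the best achievable rate for every number of questions (Theorem 5.4). The condition $L\ge K$ is what is needed to match the rate of the fully observed network. The rate $n^{-1/2}$ needs only $\lceil\log_2(K+1)\rceil$ questions, and no design with $L<K$ does better. With still fewer questions, consistency requires average degree much larger than $n^{1-1/J}$, for an explicit $J=J(K,L)\ge2$. This last condition is also sufficient near a generic connectivity matrix.
2. For designs with fixed composition and average degree $O(\sqrt n)$, we find the rate of each individual design (Theorem 5.2). It depends on how many groups must be intersected to reach rank $K$. At polynomial degree in this range, such designs need polynomially many questions in $K$ if their groups have linear size (Corollary 5.3).
3. The fan-out queries of [5] break the logarithmic barrier. If $K\ge4$, the expected degrees of the communities are separated, and the average degree is $o(n^{1/(K-3)})$, then two questions suffice, and neither refers to any group (Theorem 5.7).

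## 2 Notation and assumptions

### 2.1 Notation

Let $\mathrm{Sym}_K$ be the space of symmetric $K\times K$ matrices. We use $\|\cdot\|$ for the Euclidean and Frobenius norms, $\circ$ for the entrywise product, and $X^{\circ k}$ for entrywise powers. A matrix is *generic* if it avoids the zero set of a certain nonzero polynomial.

Positive constants $c,C,\rho_0$ may depend on $K$, $L$, and the objects $c_0$, $c_1$, $\mathcal B$, $\pi$ introduced below. They do not depend on $n$, $\rho$, or any other feature of the labels or the design.

### 2.2 Stochastic block models

Fix labels $z:[n]\to[K]$ with $K\ge2$, membership matrix $Z$, and communities $C_a$ of sizes $n_a\ge n_{\min}\ge c_0n$. For $i<j$, the entries $A_{ij}=A_{ji}$ are independent Bernoulli variables with means $P_{ij}=\rho\bar B_{z_iz_j}$, and $A_{ii}=0$.

The unknown $\bar B$ lies in a closed ball $\mathcal B\subset\mathrm{Sym}_K$ of positive radius, all of whose elements have entries in $(0,1)$. We assume $1/n_{\min}\le\rho\le1$ and write $d=n\rho$.

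### 2.3 The aggregated observation model

We consider indicator designs $O\in\{0,1\}^{L\times n}$, with groups $G_1,\dots,G_L$. Some such restriction is needed, since one row with weights $2^i$ would reveal all of $A$. The *risk* of a design is
$$\mathcal R(O)=\inf_{\hat B}\ \sup_{\bar B\in\mathcal B}\ \mathbb E\|\hat B-\bar B\|,$$
where $\hat B$ is any function of $R$, $O$, $z$ and $\rho$. Allowing $z$ strengthens the lower bounds. Corollary 5.5(ii) and Remark 5.8 give upper bounds for estimators that are not given $z$.

The *signature* of node $i$ is the column $\sigma_i=O_{\cdot i}$. An *atom* consists of all nodes with a given signature. A *cell* is a nonempty intersection of an atom with a community. Cell $s$ has size $m_s$ and signature $\sigma_s$. Nodes, cells and atoms are *covered* if their signature is nonzero.

Put $U=2^L-1$. The *composition matrix* $\Pi\in\mathbb N^{U\times K}$ counts the nodes with each nonzero signature in each community.

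**Definition 2.1 (Patterned designs and depth).** A design is *patterned* if $\Pi=m\pi$ for a fixed nonzero $\pi\in\mathbb N^{U\times K}$ and an integer $m$ with $\lambda:=m\rho\ge1$. Let $O^{[j]}$ have as rows the indicators of $G_S=\bigcap_{\ell\in S}G_\ell$ for $1\le|S|\le j$. The *depth* is the least $j$ with $\operatorname{rank}(O^{[j]}Z)=K$, or $\infty$ if there is none.

The depth depends only on $\pi$, and $\lambda$ is the order of a typical answer. Depth one is the rank condition of [5].

## 3 Related work

Breza et al. [4] give sufficient conditions for consistent estimation of network models from ARD, and Alidaee et al. [1] estimate the matrix of edge probabilities by penalized regression.

The closest lower bounds concern other targets. Davison and Ward [6] find the threshold for exact recovery of the partition at logarithmic degree. Tseng [13] obtains minimax rates for edge probabilities in a dense two-community model, with known signal strength and groups that partition the nodes. We know of no earlier lower bound on the error for the connectivity matrix that holds over all choices of groups.

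The idea behind our cumulant estimator is not new. Vardi [14] showed that independent Poisson rates are identified by overlapping sums whose signatures are distinct and nonzero. The procedure in [6] uses mixed moments to estimate such rates from ARD. Bickel et al. [2] fit block models from moments of path counts of lengths up to $K$, whereas Theorem 5.7 uses lengths one and two only.

Our lower bounds use local changes of the graph that preserve every response. Such moves are familiar as switchings [10] and as Markov moves [7], and we expand them in the usual orthogonal basis for graph statistics [9]. Plackett's study [11] of how little the margins of a $2\times2$ table say about its odds ratio is a classical precursor. The matroid in Lemma C.2 is that of symmetric low-rank matrix completion [12].

## 4 Information in the responses

The responses are dependent, and their law can determine $\bar B$ even when $L=1$. Lower bounds therefore cannot rest on non-identifiability, and we bound the Fisher information of the whole matrix $R$. For $H\in\mathrm{Sym}_K$ define
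$$\chi_{ij}=\frac{A_{ij}-P_{ij}}{P_{ij}(1-P_{ij})},\qquad S_H=\rho\sum_{i<j}H_{z_iz_j}\chi_{ij},\qquad I(\bar B;H)=\mathbb E\big[\mathbb E(S_H\mid R)^2\big].$$
Here $S_H$ is the score of $A$ in direction $H$, and $I(\bar B;H)$ is the information of $R$ in that direction. The full network has information of order $n^2\rho\|H\|^2$.

The following bounds hold for all $\bar B\in\mathcal B$ and are proved in Appendix B. The first two apply to every indicator design, whatever its cell sizes.

**Proposition 4.1 (Failure of the rank condition).** If $OZh=0$ and $\|h\|=1$, then $I(\bar B;hh^\top)\le Cn$.

**Proposition 4.2 (Matching power sums).** Fix $J\ge2$. If $\|H\|\le1$ and $\Pi(H\circ\bar B^{\circ k})=0$ for $0\le k\le J-2$, then
$$I(\bar B;H)\le C(1+n\rho^J).$$

**Proposition 4.3 (Matching intersections).** Fix $j\ge2$ and a unit vector $h$. If $O$ is patterned and $O^{[j-1]}Zh=0$, then
$$I(\bar B;hh^\top)\le C(1+n\rho^2+n\lambda^{2-j}).$$

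The constants here may also depend on the fixed $J$, $j$ and, in Proposition 4.3, $h$.

The three proofs use one method. Each move that preserves $R$ yields a statistic whose conditional mean given $R$ is zero. We subtract such statistics from the score until the remainder has small variance.

## 5 Parameter recovery

The results of this section are proved in Appendices C and D.

### 5.1 How the design determines the rate

**Example 5.1.** Take three equal communities, with $G_1=C_1\cup C_3$ and $G_2=C_2\cup C_3$. The mean signal does not determine $\bar B$. However, for small $\rho$ the covariance of a respondent's two answers is close to their expected number of contacts in $C_3$. It therefore acts as a third question, and the design has depth two.

**Theorem 5.2 (Patterned designs).** Let $O$ be patterned with finite depth $j$, and let $\rho\le\rho_0$. Then
$$c\,(1+n\rho^2+n\lambda^{2-j})^{-1/2}\ \le\ \mathcal R(O)\ \le\ C\min\{1,(n\lambda^{2-j})^{-1/2}\}.$$
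The two bounds have the same order if $j\le2$ or $d=O(\sqrt n)$. If the depth is infinite, then $\mathcal R(O)\ge c(1+n\rho^2)^{-1/2}$.

Thus, when $d=O(\sqrt n)$ and the depth is at least three, enlarging the groups makes the rate worse.

**Corollary 5.3 (Groups of linear size).** Let $d=n^\gamma$ with $0<\gamma\le1/2$, and put $j_\gamma=\lceil1/\gamma\rceil+1$. There is a patterned design with $m\asymp n$ and $\mathcal R(O)\to0$ if and only if $\sum_{i=1}^{j_\gamma}\binom Li\ge K$.

### 5.2 Main result: first-order designs

Recall that $U=2^L-1$. When $U<K$, put
$$J=\left\lceil\frac{K(K+1)}{U(2K-U+1)}\right\rceil\ge2 .$$
Define
$$r_L=\begin{cases}(n^2\rho)^{-1/2},&L\ge K,\\ n^{-1/2},&L<K\le U,\\ \min\{1,(n\rho^J)^{-1/2}\},&U<K.\end{cases}$$

**Theorem 5.4 (Optimal rate with $L$ questions).**

(i) For every ball $\mathcal B$ and every $O\in\{0,1\}^{L\times n}$, we have $\mathcal R(O)\ge c\,r_L$.

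(ii) Suppose that $K\le U$, or that $\mathcal B$ is a sufficiently small ball about a generic matrix. If $\rho\le\rho_0$, then some $O\in\{0,1\}^{L\times n}$ has $\mathcal R(O)\le C\,r_L$.

The designs attaining the three rates use groups of size of order $n$, $1/\rho$ and $1$, respectively.

**Corollary 5.5 (The number of questions).**

(i) If $d=O(\sqrt n)$, then $\min_O\mathcal R(O)\to0$ if and only if $L\ge\log_2(K+1)$.

(ii) Let $L\ge\log_2(K+1)$, and let $\mathcal B$ be a sufficiently small ball about a matrix with distinct columns. Assume $d\ge C\log n$ and $\rho\le\rho_0$. For a suitable design, an estimator given $(R,O,\rho)$ but not $z$ recovers the partition with probability at least $1-n^{-2}$. It estimates $\bar B$, up to relabelling, with expected error at most $C(\log n)^{L/2-1}n^{-1/2}$.

**Example 5.6.** For $K=20$, the values of $r_L^{-2}$, before truncation at one, are as follows.

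| $L$ | 1 | 2 | 3 or 4 | 5 to 19 | at least 20 |
|---|---|---|---|---|---|
| $r_L^{-2}$ | $n\rho^{11}$ | $n\rho^4$ | $n\rho^2$ | $n$ | $n^2\rho$ |

### 5.3 Second-order designs

Suppose now that respondent $i$ reports only the degree $d_i$ and the fan-out count $f_i=\sum_kA_{ik}(d_k-1)$. This is the stacked design of [5] with $O_1=O_2=\mathbf 1_n^\top$, whose mean signal has rank at most two. Put $\delta_a=\sum_b(n_b/n)\bar B_{ab}$, and assume
$$\delta_{a+1}-\delta_a\ge c_1\qquad\text{for all }a<K\text{ and }\bar B\in\mathcal B.\tag{5.1}$$

**Theorem 5.7.** Let $K\ge4$ and assume (5.1). There is an estimator based on $(d_i,f_i)_{i\le n}$, $\rho$ and $z$ with
$$\sup_{\bar B\in\mathcal B}\mathbb E\|\hat B-\bar B\|\le C\,d^{(K-3)/2}n^{-1/2}.$$
If $d\ge C\log n$, the estimator does not need $z$.

For $d=n^{o(1)}$, these two questions therefore give consistency, which no first-order design with fewer than $\log_2(K+1)$ questions does.

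**Remark 5.8.** Under (5.1) and $d\ge C\log n$, the degrees determine $z$ with probability at least $1-n^{-2}$ (Appendix D). Every rate in Theorem 5.4(ii) is then attained by an estimator that is not given $z$, at the cost of one extra question.

## 6 Discussion

The rank condition of [5] marks the point at which ARD can be as accurate, in order, as the full network. Consistent estimation needs exponentially fewer questions, and Theorem 5.4 gives the cost in accuracy of each reduction.

We have treated exact counts and fixed $K$, and have not tracked how the constants grow with $K$. For $2^L\le K$ our upper bound is local. We have not proved a lower bound for fan-out designs, and we do not know whether the exponent in Theorem 5.7 is optimal. The degree-corrected model also remains open.

---

# Supplementary Materials

## A Trades and a two-point bound

For cells $s,t$, we write $P_{st}$, $H_{st}$ and $h_s$ for the entries of $\rho\bar B$, $H$ and $h$ indexed by their communities. Since $\mathcal B$ is compact, $P_{st}\asymp\rho$ and $1-P_{st}\asymp1$. There are at most $2^LK$ cells, so sums over cells have a bounded number of terms.

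For a function $X$ of $A$, put $\|X\|_R=\|\mathbb E(X\mid R)\|_{L^2}\le\|X\|_{L^2}$. Then $I(\bar B;H)=\|S_H\|_R^2$. We write $X\approx Y$ if $\|X-Y\|_R\le C$.

### A.1 Templates

A *template* is a simple graph of bounded size in which every vertex $x$ is assigned a cell, of size $m_x$ and signature $\sigma_x$. A *placement* is an injection $\varphi$ of the vertices into $[n]$ that sends each vertex into its cell.

Regard an edge set $D$ as a template on its endpoints. Let $\langle D\rangle$ be the average of $\prod_{e\in D}\chi_{\varphi(e)}$ over all placements, or $0$ if there is none. For a star with centre in $s$ and leaves in $t_1,\dots,t_k$ we write $\langle s;t_1,\dots,t_k\rangle$. We also write $\langle s;\nu\rangle$ when there are $\nu_t$ leaves in each cell $t$.

**Lemma A.1.** We have $\|\langle D\rangle\|_{L^2}^2\le C\rho^{-|D|}\prod_{x}m_x^{-1}$, where $x$ runs over the endpoints of $D$.

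*Proof.* The $\chi_e$ are independent and centred, with $\mathbb E\chi_e^2\le C/\rho$. Two placements therefore give orthogonal products unless they have the same image. A bounded number of placements share each image. If there is any placement, there are at least $c\prod_xm_x$ of them. ∎

The score is $S_H=\frac\rho2\sum_{s,t}H_{st}m_s(m_t-\mathbf 1\{s=t\})\langle s;t\rangle$. Since $\|\rho m_s\langle s;s\rangle\|_{L^2}^2\le C\rho$, for $\|H\|\le1$ we obtain
$$S_H\approx\frac\rho2\sum_{s,t}H_{st}m_sm_t\langle s;t\rangle.\tag{A.1}$$

### A.2 Trades

A *trade* is a template $T$ whose edges are split into positive edges $F_+$ and negative edges $F_-$, such that every vertex $x$ satisfies
$$\sum_{y:\,xy\in F_+}\sigma_y=\sum_{y:\,xy\in F_-}\sigma_y .$$
For a nonempty edge set $D\subseteq T$, put $D_\pm=D\cap F_\pm$ and
$$\omega_D=\prod_{e\in D_+}(1-P_e)\prod_{e\in D_-}(-P_e)-\prod_{e\in D_-}(1-P_e)\prod_{e\in D_+}(-P_e).$$
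For $e\in F_+$ and $f\in F_-$ this gives
$$\omega_{\{e\}}=1,\qquad\omega_{\{f\}}=-1,\qquad\omega_{\{e,f\}}=P_e-P_f.\tag{A.2}$$

**Lemma A.2.** Let $T$ be a trade and $D_0$ a possibly empty set of further edges. If $T\cup D_0$ has a placement, then
$$\Big\|\sum_{\emptyset\ne D\subseteq T}\omega_D\langle D\cup D_0\rangle\Big\|_R=0 .$$

*Proof.* Fix a placement $\varphi$. Let $\mathcal E_\pm$ be the event that the edges of $\varphi(T)$ present in $A$ are exactly those of $\varphi(F_\pm)$. Put
$$W=\frac{\mathbf 1_{\mathcal E_+}}{\mathbb P(\mathcal E_+)}-\frac{\mathbf 1_{\mathcal E_-}}{\mathbb P(\mathcal E_-)}.$$
Given the edges outside $\varphi(T)$, the matrix $R$ takes the same value on both events. Hence $\mathbb E(WX\mid R)=0$ for any function $X$ of those outside edges, in particular for $X=\prod_{e\in D_0}\chi_{\varphi(e)}$.

Expand $W$ using $A_e/P_e=1+(1-P_e)\chi_e$ and $(1-A_e)/(1-P_e)=1-P_e\chi_e$. This gives $W=\sum_D\omega_D\prod_{e\in D}\chi_{\varphi(e)}$. Now average over $\varphi$. A uniform placement restricts to a uniform placement of each edge set, so the claim follows. ∎

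A *relation* is a pair $(\alpha,\beta)$ of nonnegative integer vectors, indexed by cells, with $\sum_s\alpha_s\sigma_s=\sum_s\beta_s\sigma_s$. Its cells are those with $\alpha_s+\beta_s>0$. For a multi-index $\nu$ put
$$g_s=\alpha_s-\beta_s,\qquad g_\nu=\binom\alpha\nu-\binom\beta\nu,\qquad\text{where }\binom\alpha\nu=\prod_s\binom{\alpha_s}{\nu_s}.$$

**Lemma A.3 (Product of two relations).** Let $(\alpha,\beta)$ and $(\alpha',\beta')$ be relations with bounded entries. Suppose their cells have sizes at least $\eta$ and $\eta'$ respectively, where $\eta,\eta'\le n$. There is a constant $C_1\ge1$ such that, if $\rho\eta,\rho\eta'\ge C_1$, then
$$\Big\|\rho\eta\eta'\Big(\sum_{s,t}g_sg'_t\langle s;t\rangle+\sum_s\sum_{|\nu|\ge2}(g_sg'_\nu+g'_sg_\nu)\langle s;\nu\rangle\Big)\Big\|_R^2\le C(1+n\rho^2).$$
If $(\alpha,\beta)=(e_s,0)$ for an uncovered cell $s$ and $\eta=m_s$, the condition on $\rho\eta$ is not needed.

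*Proof.* *The trade.* In each cell $s$, take $\alpha_s$ positive and $\beta_s$ negative *left* vertices. Define *right* vertices from $(\alpha',\beta')$ in the same way.

For each left $x$ and right $y$, let $\epsilon$ be the product of their signs. Join them by a path $x,y',x',y$ with edge signs $\epsilon,-\epsilon,\epsilon$. Here $y'$ is a new right vertex in the cell of $y$, and $x'$ is a new left vertex in the cell of $x$.

The trade condition holds at the original vertices by the two relations. It holds at a new vertex because its two neighbours lie in one cell and its two edges have opposite signs. The template is bipartite, and each of $F_+$ and $F_-$ is a disjoint union of stars. A placement exists if $C_1$ is at least the number of vertices.

Apply Lemma A.2 with $D_0=\emptyset$ and multiply by $\rho\eta\eta'$. By (A.2), the single edges give the first sum in the statement.

*The other terms.* For $|D|\ge2$, split $\omega_D$ into its two products. In each product, call an edge *heavy* if it carries the factor $1-P_e$, and *light* if it carries $-P_e$. The heavy edges all have the same sign. Suppose there are $k$ heavy and $l$ light edges, covering $v$ left and $v'$ right vertices. By Lemma A.1, the term has squared norm at most $CQ$, where
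$$Q=\rho^{2-k+l}\,\eta^{2-v}\,\eta'^{\,2-v'}.$$
Deleting a light edge does not decrease $Q$. Neither does deleting a heavy edge together with a leaf, since $\rho\eta,\rho\eta'\ge1$. There are four cases.

- *The heavy edges have at least two components.* Delete edges until two disjoint heavy edges remain. This gives $Q\le1$.
- *There is no heavy edge.* Delete edges until two remain. They cover at least three vertices, so $Q\le n\rho^4$.
- *The heavy edges form one star and there is a light edge.* Keep one light edge. By bipartiteness it meets the star in at most one vertex, so the star can be pruned to one edge. This gives $Q\le n\rho^2$.
- *The heavy edges form one star and there is no light edge.* Pruning to two edges gives $Q\le n$. The coefficient is the sign of the star plus $O(\rho)$. Replacing it by that sign causes an error of squared norm at most $Cn\rho^2$.

The stars in the last case are centred at original vertices. Counting them with their signs gives the second sum in the statement.

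For the final claim, use instead the star that joins one vertex of $s$ to the signed right vertices. It is a trade because $\sigma_s=0$. The same argument applies, and the only leaves pruned are right vertices. ∎

If $s$ is a cell of the first relation and $\nu$ is supported on cells of the second, Lemma A.1 also gives
$$\|\rho\eta\eta'\langle s;\nu\rangle\|_{L^2}^2\le C\eta(\rho\eta')^{2-|\nu|}.\tag{A.3}$$
The same holds with the two relations exchanged.

### A.3 From information to risk

**Lemma A.4.** Let $V:\mathrm{Sym}_K\to\mathrm{Sym}_K$ be a nonzero polynomial map of degree at most $q$. Suppose that $I(\bar B;V(\bar B))\le\Lambda\|V(\bar B)\|^2$ on $\mathcal B$. Then $\mathcal R(O)\ge c\min\{1,\Lambda^{-1/2}\}$, where $c$ depends only on $\mathcal B$ and $q$.

*Proof.* Scale $V$ so that its maximum norm on the concentric ball of half the radius is one, attained at $\bar B_0$. All norms on polynomial maps of degree at most $q$ are equivalent. So $V$ and its derivative are bounded on $\mathcal B$ by a constant depending only on $\mathcal B$ and $q$.

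Let $\bar B_\theta$ solve $\frac{d}{d\theta}\bar B_\theta=V(\bar B_\theta)$. For $\theta$ at most a constant $\theta_0$, this curve stays in $\mathcal B$ and satisfies $\|\bar B_\theta-\bar B_0\|\ge\theta/2$. Along the curve,
$$\sum_r\Big|\frac d{d\theta}\mathbb P_\theta(R=r)\Big|=\mathbb E_\theta\big|\mathbb E_\theta(S_{V(\bar B_\theta)}\mid R)\big|\le C\sqrt\Lambda .$$
Take $\theta=\min\{\theta_0,1/(C\sqrt\Lambda)\}$. The laws of $R$ at $\bar B_0$ and $\bar B_\theta$ are then within $1/2$ in total variation. By the triangle inequality, the expected errors of any estimator at these two points sum to at least $\frac12\|\bar B_\theta-\bar B_0\|$. ∎

## B Proofs for Section 4

### B.1 Proof of Proposition 4.1

Order the cells by nonincreasing size. Call $t$ *dependent* if $\sigma_t$ lies in the span of the earlier signatures. The signatures of the other cells are linearly independent.

For each dependent $t$, Cramer's rule gives a bounded integer vector $g^t$ with $g^t_t\ge1$ and $\sum_sg^t_s\sigma_s=0$, supported on $t$ and on earlier cells that are not dependent. Its positive and negative parts form a relation whose cells have size at least $m_t$.

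The vector $y_s=m_sh_s$ satisfies $\sum_sy_s\sigma_s=OZh=0$. Hence $y=\sum_t(y_t/g^t_t)g^t$, since the difference is a linear dependence among independent signatures. By (A.1), $S_{hh^\top}$ is, up to $\approx$, a combination with bounded coefficients of the terms
$$\rho m_tm_{t'}\sum_{s,s'}g^t_sg^{t'}_{s'}\langle s;s'\rangle .$$

If $\rho\min\{m_t,m_{t'}\}<C_1$, Lemma A.1 bounds the squared norm of this term by $C\rho m_tm_{t'}\le Cn$. Otherwise, Lemma A.3 and (A.3) bound its squared $\|\cdot\|_R$-seminorm by $Cn$. ∎

### B.2 Proof of Proposition 4.2

Put $w_{st}=\rho m_sm_tH_{st}$. List the cells of each covered atom $v$ as $v_1,v_2,\dots$ by nonincreasing size. For any cell $s$, for $t=v_r$ and for $1\le k\le r$, define
$$p_k(s,t)=\prod_{l<k}(P_{sv_l}-P_{st}),$$
$$X_k(s,t)=p_k(s,t)\langle s;v_1,\dots,v_{k-1},t\rangle,\qquad Y_k(s,t)=p_k(s,t)\langle s;v_1,\dots,v_k\rangle .$$
For $k>r$, set $X_k=Y_k=0$.

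If $v$ has at least $k$ cells, the formula for $Y_k$ holds for all its cells, because the product $p_k$ vanishes when $r<k$. That product is a polynomial of degree $k-1$ in $P_{st}$. The hypothesis therefore gives
$$\sum_{t\subseteq v}w_{st}=0,\qquad\sum_{t\subseteq v}w_{st}Y_k(s,t)=0\quad(1\le k\le J-1).\tag{B.1}$$
For $k\le r$, all the leaf cells have size at least $m_t$. So for $k\ge2$, Lemma A.1 gives
$$\|w_{st}X_k\|_{L^2}^2+\|w_{st}Y_k\|_{L^2}^2\le C(\rho m_sm_t)^2\rho^{2k-2}\rho^{-k}m_s^{-1}m_t^{-k}\le Cm_s\rho^k.\tag{B.2}$$

We use the *switch*. It has vertices $x,x',y,y'$ with $\sigma_x=\sigma_{x'}$ and $\sigma_y=\sigma_{y'}$, positive edges $xy,x'y'$, and negative edges $xy',x'y$. It is a trade. Each product in $\omega_D$ has at most two factors $1-P_e$, so every nonempty edge set $D$ of the switch satisfies
$$\omega_D^2\,\rho^{-|D|}\le C\rho^{-2}.\tag{B.3}$$

**Step 1: removing the linear terms.** We claim that
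$$S_H\approx\sum_s\ \sum_{t\text{ covered}}w_{st}X_2(s,t).\tag{B.4}$$
Start from (A.1). Pairs of uncovered cells do not affect $R$, so their terms have seminorm zero.

Suppose $s$ is uncovered and $t\subseteq v$ is covered. If $t\ne v_1$, consider the star with centre in $s$, a positive edge to $t$ and a negative edge to $v_1$. It is a trade, so Lemma A.2 and (A.2) give
$$\|\langle s;t\rangle-Y_1(s,t)-X_2(s,t)\|_R=0 .$$
This is trivial for $t=v_1$. The terms $Y_1$ cancel by (B.1). Each such pair occurs twice in (A.1), which gives the part of (B.4) with $s$ uncovered.

Now suppose $s\subseteq u$ and $t\subseteq v$ are both covered, where $u=v$ is allowed. We show that
$$\begin{aligned}&w_{st}\big[\langle s;t\rangle-\langle s;v_1\rangle-\langle u_1;t\rangle+\langle u_1;v_1\rangle\big]\\&\qquad\approx w_{st}\big[X_2(s,t)-X_2(u_1,t)+X_2(t,s)-X_2(v_1,s)\big].\end{aligned}\tag{B.5}$$
Both sides vanish if $s=u_1$ or $t=v_1$. If $m_s=m_t=1$, every term has bounded norm by Lemma A.1.

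In all other cases, the switch with $x,x',y,y'$ in $s,u_1,t,v_1$ has a placement, and we apply Lemma A.2. By (A.2), its single edges and adjacent pairs give the difference of the two sides of (B.5). Every other $D$ covers all four vertices. Since $m_{u_1}\ge m_s$ and $m_{v_1}\ge m_t$, Lemma A.1 and (B.3) give $\|w_{st}\omega_D\langle D\rangle\|_{L^2}\le C$. This proves (B.5).

Sum (B.5) over $s\subseteq u$ and $t\subseteq v$. By (B.1) and the symmetry of $w$, the bracketed terms that do not depend on both $s$ and $t$ cancel. This leaves
$$\sum w_{st}\langle s;t\rangle\approx\sum w_{st}\,[X_2(s,t)+X_2(t,s)].$$
Summing over ordered pairs $(u,v)$ completes the proof of (B.4).

**Step 2: raising the order.** We claim that, for $2\le k<J$ and $t=v_r$,
$$w_{st}X_k(s,t)\approx w_{st}\,[Y_k(s,t)+X_{k+1}(s,t)].\tag{B.6}$$
This is an identity if $r\le k$. If $m_s\le2$, it follows from (B.2).

Otherwise, take the switch with $x,x'$ in $s$, $y$ in $t$, and $y'$ in $v_k$. Let $D_0$ join $x$ to one new vertex in each of $v_1,\dots,v_{k-1}$. A placement exists, because $s$ is used at most three times and every other cell at most once. Apply Lemma A.2 and multiply by $w_{st}p_k(s,t)$.

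By (A.2), the three sets $D$ that avoid $x'$ contribute $w_{st}(X_k-Y_k-X_{k+1})$. For any other $D$, the set $D\cup D_0$ covers $x$, $x'$, and at least two further vertices in cells of size at least $m_t$. Here we use that $D_0$ is nonempty. By Lemma A.1 and (B.3), such a term has squared norm at most
$$C(\rho m_sm_t)^2\,\rho^{2k-2}\,\rho^{-(k-1)}\,\rho^{-2}\,(m_sm_t)^{-2}\le C .$$
This proves (B.6).

Apply (B.6) to (B.4) for $k=2,\dots,J-1$. The terms $Y_k$ cancel by (B.1), so $S_H\approx\sum w_{st}X_J(s,t)$. By (B.2), the right side has squared norm at most $Cn\rho^J$. ∎

### B.3 Proof of Proposition 4.3

For covered cells put $y_s=m_sh_s/m$, which depends only on $\pi$ and $h$. Signatures have entries in $\{0,1\}$. So the hypothesis says that $\sum_sy_sq(\sigma_s)=0$ for every polynomial $q$ of degree less than $j$ with $q(0)=0$.

**Step 1: choosing relations.** We claim that there are finitely many relations $(\alpha^k,\beta^k)$ on the covered cells, and real numbers $\xi_k$, such that
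$$\sum_k\xi_kg^k_s=y_s,\qquad\sum_k\xi_kg^k_\nu=0\quad(2\le|\nu|<j).\tag{B.7}$$
Suppose not. By linear duality there is a polynomial $f(\alpha)=\sum_{1\le|\nu|<j}f_\nu\binom\alpha\nu$ such that $f(\alpha)=f(\beta)$ for every relation, while $\sum_sy_sf(e_s)\ne0$.

Let $\Gamma\alpha=\sum_s\alpha_s\sigma_s$. For an integer vector $g\in\ker\Gamma$, the polynomial $f(\alpha+g)-f(\alpha)$ vanishes at all integer points with large entries, and hence identically. Applying this to all integer multiples of $g$ shows that $f$ is constant along $g$.

Such vectors span $\ker\Gamma$, so $f=q\circ\Gamma$ with $\deg q<j$ and $q(0)=0$. Then $\sum_sy_sf(e_s)=\sum_sy_sq(\sigma_s)=0$, a contradiction. The relations and coefficients in (B.7) do not depend on $n$, $m$ or $\rho$.

**Step 2: cancelling stars.** If $\lambda<C_1$, the result follows from Proposition 4.1. Otherwise, (A.1) and (B.7) give
$$S_{hh^\top}\approx\frac12\sum_{k,l}\xi_k\xi_l\,\rho m^2\sum_{s,t}g^k_sg^l_t\langle s;t\rangle+\sum_{s\text{ uncovered}}\ \sum_lh_s\xi_l\,\rho m_sm\sum_tg^l_t\langle s;t\rangle .$$
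Apply Lemma A.3 to each inner sum, using its final claim for uncovered $s$. This replaces the right side by a combination of stars $\langle s;\nu\rangle$ with $|\nu|\ge2$. The error has squared seminorm at most $C(1+n\rho^2)$.

By (B.7), the stars with $|\nu|<j$ cancel. By (A.3), the others have squared norm at most $Cn\lambda^{2-j}$. ∎

## C Proofs for first-order designs

### C.1 Empirical cumulants

We use the Efron–Stein inequality [3, Theorem 3.1] in the form $\operatorname{Var}F\le\sum_eP_e\,\mathbb E(\nabla_eF)^2$. Here $\nabla_eF$ is the change in $F$ when $A_e$ goes from $0$ to $1$.

The $r$-th cumulant of a Bernoulli variable with mean $p$ is a polynomial $\phi_r(p)=p+O(p^2)$. Moments and cumulants are polynomials in one another, and the next lemma transfers error bounds between them.

**Lemma C.1.** Let $q$ be a fixed polynomial, $\mu$ a bounded vector, and $X$ a random vector with bounded moments of every order. Then $\mathbb E|q(X)-q(\mu)|\le C\|X-\mu\|_{L^2}$.

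*Proof.* Use $|q(X)-q(\mu)|\le C\|X-\mu\|(1+\|X\|)^{\deg q}$ and Cauchy–Schwarz. ∎

### C.2 Proof of Theorem 5.2

*Lower bounds.* If $j=1$, only the at most $Cnm$ edges with a covered endpoint affect $R$. So $I(\bar B;H)\le Cn\lambda\|H\|^2$ for every $H$.

If $2\le j<\infty$, apply Proposition 4.3 to a unit vector $h\in\ker(O^{[j-1]}Z)$ chosen as a function of $\pi$.

If the depth is infinite, choose a unit vector $h\in\ker(O^{[L]}Z)$. Inclusion–exclusion gives $\Pi h=0$, so Proposition 4.2 applies with $J=2$ and $H=hh^\top$.

In each case, Lemma A.4 with a constant map $V$ gives the bound.

*Upper bound.* Fix $b$. Let $Y=\sum_{k\in[n]}\zeta_k\sigma_k$, where the $\zeta_k$ are independent Bernoulli variables with means $\rho\bar B_{z_kb}$. For $i\in C_b$, the response $R_{\cdot i}$ has the law of $Y$ with the term $k=i$ removed. The joint cumulant of $(Y_\ell)_{\ell\in S}$ is
$$\kappa_{Sb}=\sum_a|G_S\cap C_a|\,\phi_{|S|}(\rho\bar B_{ab}).$$
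Let $\hat\kappa_{Sb}$ be the same cumulant of the empirical distribution of $(R_{\cdot i})_{i\in C_b}$.

Put $X=(Y-\mathbb EY)/\sqrt\lambda$ and $X_i=(R_{\cdot i}-\mathbb EY)/\sqrt\lambda$. These have bounded moments, since $\lambda\ge1$. For a monomial $q$, let $\bar q=n_b^{-1}\sum_{i\in C_b}q(X_i)$.

The difference $\mathbb Eq(X_i)-\mathbb Eq(X)$ vanishes for uncovered $i$. It is $O(\rho/\sqrt\lambda)$ for the $O(m)$ covered nodes. So the bias of $\bar q$ is $O(\sqrt\lambda/n)=O(n^{-1/2})$.

At most $Cnm$ edges affect $\bar q$, and each satisfies $\|\nabla_e\bar q\|_{L^2}\le C/(n\sqrt\lambda)$. Hence $\operatorname{Var}\bar q\le C/n$. Lemma C.1 and rescaling now give
$$\mathbb E|\hat\kappa_{Sb}-\kappa_{Sb}|\le C\lambda^{|S|/2}n^{-1/2}.\tag{C.1}$$

Let $\Phi(\bar B)=(\kappa_{Sb}/\lambda)_{1\le|S|\le j,\ b\in[K]}$. This is the injective linear map $\bar B\mapsto m^{-1}O^{[j]}Z\bar B$, which depends only on $\pi$, plus a map with Lipschitz constant $O(\rho)$ on $[0,1]^{K\times K}$. For $\rho\le\rho_0$ we therefore have $\|\Phi(B')-\Phi(B'')\|\ge c\|B'-B''\|$ on that cube.

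Let $\hat B$ minimize $\|\Phi(\cdot)-\hat\kappa/\lambda\|$ over the cube. Then $\|\hat B-\bar B\|\le C\|\hat\kappa-\kappa\|/\lambda$, and (C.1) gives expected error at most $C\lambda^{j/2-1}n^{-1/2}$. The error is also bounded by a constant. ∎

### C.3 Proof of Corollary 5.3

Here $n\rho^2\le1$ and $n\lambda^{2-j}\asymp n^{1-\gamma(j-2)}$. By Theorem 5.2, the risk tends to zero exactly when the depth is at most $j_\gamma$.

Depth at most $j$ requires $O^{[j]}$ to have at least $K$ rows, that is, $\sum_{i=1}^j\binom Li\ge K$.

Conversely, suppose this inequality holds. Choose distinct nonempty sets $S_1,\dots,S_K\subseteq[L]$ of size at most $j$. Give $m\le n_{\min}$ nodes of $C_a$ the signature $\mathbf 1_{S_a}$, and leave the other nodes uncovered. The matrix $(\mathbf 1\{S_b\subseteq S_a\})_{b,a}$ is unitriangular when the sets are ordered by size. So the depth is at most $j$. ∎

### C.4 Proof of Theorem 5.4(i)

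Every design satisfies $I(\bar B;H)\le\|S_H\|_{L^2}^2\le Cn^2\rho\|H\|^2$. If $L<K$, then $OZ$ has a nontrivial kernel and Proposition 4.1 applies. Lemma A.4 gives the first two cases.

Let $U<K$, and put
$$N=\frac{K(K+1)}2,\qquad\tau=\frac{U(2K-U+1)}2,$$
so that $J=\lceil N/\tau\rceil$. The kernel of the map $X\mapsto\Pi X$ on $\mathrm{Sym}_K$ consists of the symmetric matrices with range in $\ker\Pi$. It has dimension at least $\binom{K-U+1}2=N-\tau$, so the map has rank at most $\tau$.

The conditions $\Pi(H\circ\bar B^{\circ k})=0$ for $0\le k\le J-2$ therefore amount to at most $(J-1)\tau<N$ linear equations in $H$. Their coefficients are polynomials in $\bar B$ of degree at most $J-2$. Cramer's rule over the field of rational functions gives a nonzero polynomial solution $H=V(\bar B)$ of degree at most $NJ$.

Proposition 4.2 and Lemma A.4 now give $\mathcal R(O)\ge c(1+n\rho^J)^{-1/2}$. The constant is uniform over designs, because Lemma A.4 uses only the degree of $V$. ∎

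### C.5 Proof of Theorem 5.4(ii)

If $K\le U$, use the designs of Section C.3 and Theorem 5.2. For $L\ge K$, take singletons $S_a$ and $m=n_{\min}$. Then the depth is one and $\lambda\asymp n\rho$. For $L<K\le U$, take any distinct nonempty sets and $m=\lceil1/\rho\rceil\le n_{\min}$. Then the depth is finite and $1\le\lambda\le2$.

For $U<K$, we first show that the dimension count of Section C.4 is exact.

**Lemma C.2.** Let $U<K$ and $J\tau\ge N$. There is a $U\times K$ matrix $\pi$ of positive integers such that, for generic $\bar B$, the map $H\mapsto\big(\pi(H\circ\bar B^{\circ k})\big)_{0\le k<J}$ is injective on $\mathrm{Sym}_K$.

*Proof.* Index the coordinates of $\mathrm{Sym}_K$ by the set $E$ of pairs $a\le b$. For $\pi$ of rank $U$, let
$$\mathcal T=\{\pi^\top X+X^\top\pi:X\in\mathbb R^{U\times K}\}.$$
This is the orthogonal complement of $\{H:\pi H=0\}$, so it has dimension $\tau$. For $F\subseteq E$, let $r(F)$ be the dimension of the projection of $\mathcal T$ onto the coordinates in $F$. This is a matroid rank function.

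Each $r(F)$ is maximal for $\pi$ outside a proper algebraic set. So we can choose a positive integer matrix $\pi$ of rank $U$ that maximizes all of them at once. For this choice, $r$ is invariant under permutations of $[K]$.

Edmonds' theorem [8] states that $E$ can be partitioned into $J$ independent sets if and only if $|F|\le Jr(F)$ for every $F\subseteq E$. The function $|F|-Jr(F)$ is supermodular, so the union of all its maximizers is a maximizer. That union is invariant under permutations. It is therefore enough to check the three nonempty invariant sets.

- For $F=E$, the inequality is the hypothesis $N\le J\tau$.
- For the diagonal, $r(F)=K$, because every column of $\pi$ is nonzero.
- For the off-diagonal pairs, $r(F)$ equals $\tau$ minus the dimension of the space of diagonal matrices in $\mathcal T$.

To finish the third case, note that $\operatorname{diag}(x)\in\mathcal T$ implies $\sum_ax_ay_a^2=0$ for all $y\in\ker\pi$. A reduced echelon basis of $\ker\pi$ gives $K-U$ independent equations of this form. Hence $r(F)\ge\tau-U$. Since $U\le K$ implies $NU\le K\tau$, we obtain
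$$Jr(F)\ge\frac N\tau(\tau-U)\ge N-K=|F|.$$

Let $E_1,\dots,E_J$ be the resulting partition, and let $\bar B$ take the value $i$ on $E_i$. Suppose $H$ lies in the kernel of the map, and let $H_i$ be its restriction to $E_i$. Then $\sum_ii^k\,\pi H_i=0$ for $0\le k<J$. The Vandermonde determinant is nonzero, so $\pi H_i=0$ for every $i$.

Thus $H_i$ is orthogonal to $\mathcal T$. Since $E_i$ is independent, some element of $\mathcal T$ agrees with $H_i$ on $E_i$. Hence $H_i=0$.

The map is therefore injective for this one $\bar B$. So one of its maximal minors is a nonzero polynomial in $\bar B$. ∎

We may assume that $n$ is large, since the risk is bounded. Use the design with $\Pi=\pi$, which covers a bounded number of nodes. The uncovered nodes of $C_b$, of which there are at least $c_0n/2$, give independent copies of a response $Y$.

Fix a nonzero signature $u$ and $1\le k\le J$. If $Y=ku$, every covered contact has signature at most $u$ entrywise. So there are at least $k$ covered contacts, with equality only if all of them have signature $u$. Therefore
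$$\Phi_\rho(\bar B)_{ubk}:=\rho^{-k}\,\mathbb P(Y=ku)=e_k\big((\bar B_{z_ib})_{i:\,\sigma_i=u}\big)+\rho\,q_{ubk}(\bar B,\rho),$$
where $e_k$ is the elementary symmetric polynomial and $q_{ubk}$ is a fixed polynomial.

By Newton's identities, $\Phi_0$ differs from the power sums $\big(\sum_a\pi_{ua}\bar B_{ab}^k\big)_{u,b,\,k\le J}$ by a polynomial change of variables with polynomial inverse. By Lemma C.2, its derivative is therefore injective at a generic matrix. On a small enough ball $\mathcal B$ about that matrix, and for $\rho\le\rho_0$, it follows that
$$\|\Phi_\rho(B')-\Phi_\rho(B'')\|\ge c\|B'-B''\|.$$

The empirical frequency of $\{Y=ku\}$, divided by $\rho^k$, is unbiased for $\Phi_\rho(\bar B)_{ubk}$. Its variance is at most $C/(n\rho^k)\le C/(n\rho^J)$. The minimum distance estimator over $\mathcal B$ therefore has expected error at most $C\min\{1,(n\rho^J)^{-1/2}\}$. ∎

### C.6 Proof of Corollary 5.5

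Part (i) follows from Theorem 5.4, since $\rho\to0$ and $n\rho^J\le n\rho^2=O(1)$.

For (ii), choose a pattern $\pi$ of rank $K$ such that $m^{-1}OZ\bar B$ has distinct columns at the centre of $\mathcal B$. Both requirements hold outside a proper algebraic set of patterns. By inclusion–exclusion, the depth is at most $L$.

If $\mathcal B$ is small, there is a constant $\varepsilon>0$ such that the profiles $\rho OZ\bar B_{\cdot b}$ are at least $5\varepsilon\lambda$ apart. Take $m=\lceil C'\log n/\rho\rceil$, which is feasible when $d\ge C\log n$. For large $C'$, Bernstein's inequality and a union bound place every column of $R$ within $\varepsilon\lambda$ of its profile, with probability at least $1-n^{-2}$.

On this event, single linkage of the columns into $K$ clusters returns the partition. The estimator of Section C.2 uses only the partition, $R$, $O$ and $\rho$. Since $\lambda\asymp\log n$, the stated bound follows. ∎

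## D Proof for second-order (fan-out) designs

We prove Theorem 5.7, and again may assume that $n$ is large. Put $x_k=d_k/d$ and $x_k^i=(d_k-A_{ik})/d$. These have bounded moments, since $d\ge1$.

**Step 1: a Vandermonde matrix.** For $0\le r<K$, let $T_{ra}=n^{-1}\sum_{k\in C_a}x_k^r$, and put $\bar T=\mathbb ET$. The Efron–Stein inequality gives $\mathbb E\|T-\bar T\|\le C(nd)^{-1/2}$.

For $k\in C_a$, the $l$-th factorial moment of $d_k$ is $(d\delta_a)^l(1+O(1/n))$. So $\mathbb Ex_k^r=\psi_r(\delta_a)+O(1/n)$, where $\psi_r$ is a monic polynomial of degree $r$ whose coefficients are bounded and do not depend on $a$. By (5.1) and the Vandermonde determinant, $\|\bar T^{-1}\|\le C$.

**Step 2: the cumulants.** Fix $i\in C_b$ and condition on the graph with $i$ removed. Then $f_i/d=\sum_{k\ne i}A_{ik}x_k^i$ is a sum of independent terms, with cumulants
$$\kappa^i_r=\sum_{k\ne i}\phi_r(P_{ik})(x_k^i)^r .$$
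The mean $\kappa_{rb}=\mathbb E\kappa_r^i$ does not depend on the choice of $i\in C_b$. Since $\phi_r(p)=p+O(p^2)$ and $1/n\le\rho$,
$$\kappa_{rb}/d=(\bar T\bar B)_{rb}+O(\rho).\tag{D.1}$$
One edge changes $\kappa^i_r$ by $O(\rho/d)$ in $L^2$, so $\operatorname{Var}\kappa^i_r\le C\rho$.

Let $X_i=(f_i/d-\kappa_{1b})/\sqrt d$. Its conditional cumulants are $d^{-1/2}(\kappa_1^i-\kappa_{1b})$ and, for $r\ge2$, $d^{-r/2}\kappa_r^i$. The first is a sum of independent centred edge variables with bounded weights and bounded total variance. The others are at most $Cn^{-1}\sum_kx_k^r$ in absolute value. So all of them have bounded moments, and hence so does $X_i$.

Each of these conditional cumulants is within $C\sqrt{\rho/d}=Cn^{-1/2}$ of its mean in $L^2$. By Lemma C.1, $\mathbb EX_i^r$ is within $Cn^{-1/2}$ of the $r$-th moment computed from the cumulants $(0,\ d^{-1}\kappa_{2b},\ d^{-3/2}\kappa_{3b},\dots)$.

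**Step 3: the empirical moments.** Let $\bar q=n_b^{-1}\sum_{i\in C_b}X_i^r$. Adding the edge $e=kl$ raises $f_k$ by the previous degree of $l$, and $f_l$ by the previous degree of $k$. It raises every other $f_i$ by $A_{ik}+A_{il}$. Call these increments $\Delta_i$, and let $\tilde X_i$ be the larger of the values of $|X_i|$ with and without $e$. Then
$$|\nabla_e\bar q|\le\frac C{nd^{3/2}}\sum_{i\in C_b}\Delta_i\tilde X_i^{r-1}.$$

Fixing the states of boundedly many edges changes $X_i$ by a bounded number of terms of order $(1+\text{degree})/d^{3/2}$. So its moments stay bounded. The terms $i=k,l$ in the sum therefore have $L^2$ norm $O(d)$. For the others, Cauchy–Schwarz gives
$$\mathbb E\Big(\sum_iA_{ik}\tilde X_i^{r-1}\Big)^2\le\sum_iP_{ik}\,\mathbb E\big[d_k\tilde X_i^{2r-2}\mid A_{ik}=1\big]\le Cd^2,$$
and likewise for $l$. Hence $\|\nabla_e\bar q\|_{L^2}\le C/(n\sqrt d)$ and $\operatorname{Var}\bar q\le C/n$.

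For $1\le r<K$, let $\hat\kappa_{rb}$ be the $r$-th empirical cumulant of $(f_i/d)_{i\in C_b}$. Step 2, this variance bound and Lemma C.1 give
$$\mathbb E|\hat\kappa_{rb}-\kappa_{rb}|\le Cd^{r/2}n^{-1/2}.\tag{D.2}$$
Let $\hat\kappa_{0b}$ be the mean degree in $C_b$. It satisfies $\mathbb E|\hat\kappa_{0b}/d-(\bar T\bar B)_{0b}|\le C(nd)^{-1/2}$.

**Step 4: the estimator.** Let $\hat B$ minimize $\|\hat\kappa/d-TB'\|$ over $B'\in[0,1]^{K\times K}$. Then
$$\|\bar T(\hat B-\bar B)\|\le2\|\hat\kappa/d-\bar T\bar B\|+C\|T-\bar T\|.$$
By Step 1, (D.1) and (D.2),
$$\mathbb E\|\hat B-\bar B\|\le C\big(d^{(K-3)/2}n^{-1/2}+\rho+(nd)^{-1/2}\big).$$
The first term dominates, because $K\ge4$, $d\ge1$ and $\rho\le\sqrt{d/n}$.

Finally, suppose $d\ge C\log n$. By Bernstein's inequality, $|d_i-d\delta_{z_i}|\le c_1d/5$ for all $i$ with probability at least $1-n^{-2}$. On that event, cutting the sorted degrees at their $K-1$ largest gaps recovers $z$, by (5.1). The estimator is bounded, so using these labels adds at most $Cn^{-2}$ to its expected error. This proves the last claim of Theorem 5.7 and Remark 5.8. ∎
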